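# Lot-sizing games with committed set-ups represent every finite game

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the competitive uncapacitated lot-sizing game, firms with set-up costs meet in a linear Cournot market in each period. We study the version in which they commit to their set-up periods before choosing quantities. Without variable or holding costs, this is known to be a congestion game. We ask which games arise once stock is costly to hold.

We show that every finite game with $m\ge2$ players and rational payoffs is, up to an additive constant for each player, what remains of an $m$-firm instance after iterated elimination of strictly dominated strategies. The firms have zero variable cost and unit holding cost, and differ only in a constant set-up cost. Only the demand curve changes over time. Hence computing a mixed equilibrium is PPAD-hard for two firms and FIXP-hard for three. We also prove that deciding whether a pure equilibrium exists is strongly NP-complete for two identical firms with constant costs, and NP-complete for two periods when the number of firms is part of the input.

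**Keywords:** Cournot competition; Lot-sizing problem; Commitment; Representation of games; Nash equilibria.

## 1 Introduction

**The lot-sizing game.** A producer who pays a fixed cost for each production run must weigh frequent set-ups against large inventories [18]. Carvalho, Pedroso, Telha and Van Vyve [4] place several such producers in a sequence of Cournot markets. In their game, ULSG, set-ups and quantities are chosen together. They prove that ULSG is a potential game with a pure Nash equilibrium (pNE).

**Committed set-ups.** As a tool, they introduce a second game, ULSG-sim. Each firm chooses only its set-up periods, which we call its *calendar*, and quantities then follow the Cournot outcome. This game is also a natural model in its own right: production runs are booked publicly in advance, and rivals adapt their sales to them. It is a congestion game when there are only set-up costs, but it need not have a potential in general [4, Section 7 and Example 2].

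**Our question.** Which games can ULSG-sim be? One would expect strong restrictions. Demand is linear, a firm can only hurt its rivals by lowering its costs, and firms with the same technology should affect each other in much the same way. We show that no restriction survives the removal of dominated calendars, even when costs are constant over time.

**Contributions and organization of the paper.** Section 2 reviews related work and Section 3 defines the game. Section 4 shows how to choose demand so that only prescribed calendars are undominated. Section 5 proves the representation theorem: every finite game with rational payoffs arises, up to constants and dominated strategies, among firms that differ only in their set-up cost. Section 6 shows that existence of a pNE is strongly NP-complete for two identical firms. Section 7 shows that it is NP-complete for two periods and many firms, whereas a pNE always exists for one period. Section 8 transfers the results to the model without inventory costs and corrects a statement of [4] relating the two games. Section 9 concludes.

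## 2 Literature Review

The closest work is [4], which builds on Pedroso and Smeers [16]. Its Example 2 is a cycle of improving moves in ULSG-sim, and it does not settle whether that game always has a pNE. Its hardness result concerns optimizing over the equilibria of ULSG. Crönert and Minner [7] use the calendar game to test algorithms for mixed equilibria; see also the note [19], which discusses its price conventions. For general integer programming games, existence of equilibria is $\Sigma_2^p$-complete [3], but that result does not apply to this particular payoff structure.

Committing to a lower marginal cost in order to make rivals retreat is the effect studied by Brander and Spencer [2]. Single-market entry games are classically solved by ordering the firms, as in Berry [1].

Representation theorems are known for other classes. Monderer and Shapley [15] represent finite potential games as congestion games. Monderer [14] represents all finite games using player-specific costs, and Milchtaich [13] does so using weighted or player-specific network congestion games. Dana and Montrucchio [8] show that dynamic duopolies can have essentially arbitrary equilibrium dynamics when the payoff functions may be chosen freely. Hajiaghayi and Mahdavi [11] encode polymatrix games in network Cournot competition with nonlinear prices. Those constructions can choose the players' payoff functions or their access to resources. In ours, every firm has access to every market, prices are linear, and a single number distinguishes one firm from another.

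We borrow two standard devices. Coprime cycle lengths appear in hardness proofs for periodic scheduling [12]. A player who profits from pointing to an unsatisfied clause appears in Conitzer and Sandholm [6].

## 3 Preliminaries

**The game model.** The firms are $M=\{1,\dots,m\}$, and we number the periods $0,\dots,T-1$. The price in period $t$ is $(a_t-b_tq_t)^+$, where $q_t$ is total sales, $a_t\ge0$ and $b_t>0$. Firm $p$ has a set-up cost $F^p>0$ and a variable cost $C^p\ge0$, both constant over time. Holding one unit for one period costs 1 for every firm. This is a special case of the model with inventory costs in [4, Section 8.1]. All data are rational.

Firm $p$ chooses a calendar $Y^p\subseteq\{0,\dots,T-1\}$. The *age* of a calendar $Y$ in period $t$ is
$$\alpha_t(Y)=t-\max\{u\in Y:u\le t\},$$
or $\infty$ if there has been no set-up yet. The firm's marginal cost is $c^p_t=C^p+\alpha_t(Y^p)$. The Cournot price $P_t$ is the unique solution of
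$$P_t+\sum_{p\in M}(P_t-c^p_t)^+=a_t. \tag{1}$$
Firm $p$ sells $(P_t-c_t^p)^+/b_t$, and its utility in ULSG-sim is
$$\Pi^p=\sum_{t}\frac{\big((P_t-c^p_t)^+\big)^2}{b_t}-F^p|Y^p|. \tag{2}$$
A firm whose cost exceeds the price thus drops out of that market, as in [4, Example 2]. We call $a_t-c_t^p$ the firm's *margin*, and the $t$-th summand of (2) its *profit* in period $t$.

**Game theory background.** A strategy is *strictly dominated* if another one gives strictly higher utility against all remaining strategies of the opponents. Iterated removal of such strategies from a finite game changes neither its pure nor its mixed Nash equilibria. We write $[E]$ for the indicator of a condition $E$. The decision problem we study is the following.

> **Problem:** SIM-PNE.
> **Instance:** $m$, $T$, and the numbers $a_t,b_t,F^p,C^p$.
> **Question:** Does ULSG-sim have a pNE?

Against fixed rival calendars, a firm's profit in a period depends only on its latest set-up. A best response is therefore a longest path in an acyclic graph on the periods, and SIM-PNE is in NP.

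## 4 Basic Properties

**Lemma 1** *In each period the following hold.*

1. *A firm's profit is nonincreasing in its own marginal cost and is at most $a_t^2/(4b_t)$.*
2. *A firm with margin $u$ sells nothing and does not affect the price if $u\le0$, or if some rival has margin at least $2u$.*
3. *If all marginal costs are below $a_t/m$, the profit of firm $p$ is*
$$\frac{\big(a_t+\sum_{r\ne p}c^r_t-mc^p_t\big)^2}{(m+1)^2b_t}.$$

**Proof.** Put $v=P_t-c_t^p$. The left side of (1) is increasing in both $v$ and $c^p_t$, and is at least $2v$ when $v\geq 0$. This gives (1). Under either hypothesis of (2), the left side of (1) evaluated at $P_t=c_t^p$ is at least $a_t$, so the price is at most $c_t^p$. For (3), the price $(a_t+\sum_rc_t^r)/(m+1)$ exceeds every cost and solves (1). □

Part (2) allows one firm to affect another without being affected in return. This is enough to destroy pure equilibria.

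**Example 1** Let $m=T=2$, $C^1=C^2=0$, $F^1=30$, $F^2=38$, $(a_0,b_0)=(18,1)$ and $(a_1,b_1)=(2,1/36)$. A set-up in period 0 earns at least 36, and one in period 1 adds at most 36. So firm 1 always uses period 0, and firm 2 never uses period 1. The remaining utilities are:

| | $Y^2=\emptyset$ | $Y^2=\{0\}$ |
|---|---|---|
| $Y^1=\{0\}$ | 60, 0 | 10, 2 |
| $Y^1=\{0,1\}$ | 57, 0 | 12, −2 |

There is no pNE.

We next develop a way to restrict the calendars. Choose a set $V$ of periods containing 0, called *nodes*. For $t\in V$, let $d_t$ be the distance from $t$ to the next element of $V\cup\{T\}$. A calendar containing 0 divides the horizon into *lots*, each running from one set-up to the next or to $T$. For a positive integer $\Lambda\le T$, define
$$I(Y)=\sum_{t\in V}d_t\,\alpha_t(Y),\qquad K_\Lambda(Y)=\frac{\Lambda^2}{2}|Y|+I(Y).$$
This is the classical lot-sizing cost of meeting the demands $d_t$.

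Suppose that $T=J\Lambda+\rho$ with $0\le\rho<\Lambda/2$, and that $T$, $\Lambda$ and all nodes are multiples of a positive integer $s$. Call $Y$ *regular* if $0\in Y\subseteq V$ and $Y$ has $J$ lots, each of length $\Lambda$ or $\Lambda+s$.

**Lemma 2** *If a regular calendar exists, the regular calendars are exactly the minimizers of $K_\Lambda$ among calendars containing 0. They all have the same value of $I$.*

**Proof.** Consider a set-up outside $V$. If its lot contains no node, deleting it lowers $K_\Lambda$. Otherwise, postponing it to the first node of its lot lowers $K_\Lambda$. So minimizers are contained in $V$.

If $Y\subseteq V$ has lot lengths $L_i$, then $I(Y)=\frac12\sum_iL_i^2-\frac12\sum_{t\in V}d_t^2$. Since $\sum_iL_i=T$, the cost $K_\Lambda(Y)$ is a constant plus $\frac12\sum_i(L_i-\Lambda)^2$. Moreover,
$$\sum_i(L_i-\Lambda)^2\ \ge\ s\sum_i|L_i-\Lambda|\ \ge\ s\,\big|T-|Y|\Lambda\big|\ \ge\ s\rho,$$
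with equality throughout exactly when $Y$ is regular. Regular calendars have the same size, hence also the same $I$. □

Very steep demand at the nodes makes each firm behave almost like a minimizer of $K_\Lambda$. Give firm $p$ its own length $\Lambda_p$, and assume that it has a regular calendar for that length. Fix $\varepsilon\in(0,1]$, numbers $\delta_t\in[0,1]$ for $t\in V$, and a bound $\bar X\geq0$. Let $\Gamma$ be the least integer greater than $2(\bar X+2T^2+1)$, let $A=\lceil\Gamma mT^3/\varepsilon\rceil$, and set
$$C^p=0,\quad F^p=\frac{\Gamma\Lambda_p^2}{2},\qquad a_t=A\Big(d_t+\frac{\delta_t}{\Gamma}\Big),\quad b_t=\frac{2mA}{\Gamma(m+1)^2}\quad(t\in V). \tag{3}$$

The periods outside $V$ are *side markets*. Their demand is arbitrary subject to $\sum_{t\notin V}a_t^2/(4b_t)\le\bar X$, and unused ones have $a_t=0$ and $b_t=1$. Let $X^p\in[0,\bar X]$ be the total profit of firm $p$ in side markets. When all calendars contain 0, put
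$$e_t^p=\sum_{r\ne p}\alpha_t(Y^r)-m\,\alpha_t(Y^p),\qquad Z^p=\frac1m\sum_{t\in V}\delta_te_t^p,\qquad R^p=\frac{\Gamma}{2mA}\sum_{t\in V}(e^p_t)^2 .$$
Since $|e_t^p|\le mT$, we have $|Z^p|\le T^2$ and $0\le R^p\le\varepsilon$.

**Lemma 3** *Under (3), iterated strict dominance removes every calendar that is not regular. There are constants $\kappa_p$ such that, on profiles of regular calendars,*
$$\Pi^p=\kappa_p+Z^p+R^p+X^p. \tag{4}$$

**Proof.** Adding period 0 to a calendar that lacks it earns at least $\Gamma A/(2m)>F^p$ in that period. By Lemma 1(1), it lowers no other profit. So we may remove all calendars without 0.

Now Lemma 1(3) applies at every node, where firm $p$ earns
$$\frac{\Gamma(a_t+e_t^p)^2}{2mA}=\frac{\Gamma a_t^2}{2mA}+\frac{(\Gamma d_t+\delta_t)e_t^p}{m}+\frac{\Gamma(e_t^p)^2}{2mA}.$$
Summing gives
$$\Pi^p=\text{const}-\Gamma K_{\Lambda_p}(Y^p)+\frac{\Gamma}{m}\sum_{r\ne p}I(Y^r)+Z^p+R^p+X^p .$$
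The values of $K_{\Lambda_p}$ are multiples of $1/2$, and $Z^p+R^p+X^p$ varies by less than $\Gamma/2$. Hence every non-minimizer of $K_{\Lambda_p}$ is strictly dominated by any minimizer. Lemma 2 finishes the proof. □

## 5 Representation of Finite Games

Let $G$ be a game with $m\ge2$ players, strategy sets $\{0,\dots,k_p-1\}$ and rational payoffs $G^p$.

**Theorem 1** *There is an $m$-firm instance of ULSG-sim, with zero variable costs, unit holding cost and constant set-up costs, that has the following property. Iterated strict dominance reduces the calendars of each firm $p$ to distinct calendars $Y_{p,0},\dots,Y_{p,k_p-1}$, and there are constants $\kappa'_p$ such that*
$$\Pi^p(Y_{1,x_1},\dots,Y_{m,x_m})=G^p(x)+\kappa'_p\qquad\text{for all }p\text{ and }x.$$
*For fixed $m$, the instance and these calendars can be computed in polynomial time.*

The idea is to let each firm produce in a cycle of its own length, and to let its strategy be the phase of that cycle. The Chinese remainder theorem provides a period for each combination of phases. In those periods we use Lemma 1(2) to adjust one payoff at a time.

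**Proof.** *Step 1: the horizon.* Choose distinct primes $\lambda_p>4k_p$. Put
$$\Lambda_p=2\lambda_p,\qquad \rho_p=4(k_p-1),\qquad L=\prod_p\lambda_p,\qquad B=4L^2 .$$
Choose $0\le n_0<L$ with $n_0\equiv2(k_p-1)\pmod{\lambda_p}$ for all $p$, and let $T=2B+8L+2n_0$. Then $T\equiv\rho_p\pmod{\Lambda_p}$ and $\rho_p<\Lambda_p/2$.

Call $[B,T-B]$ the *middle*. Let $V$ consist of all periods except the odd ones in the middle. We use (3) with $s=1$, $\delta_t=T^{-t}$ and $\varepsilon=T^{-T}$. The bound $\bar X$ is fixed in Step 2.

A regular calendar of firm $p$ has exactly $\rho_p$ long lots, of length $\Lambda_p+1$. Its set-ups in the middle are even, so consecutive ones there are $\Lambda_p$ apart. They are therefore all congruent modulo $\Lambda_p$ to one number $\varphi\in\{0,2,\dots,\rho_p\}$, the *phase*, which counts the long lots that precede them. Every such phase occurs: put $\varphi$ long lots first and the other long lots last. They fit outside the middle because $\rho_p(\Lambda_p+1)\le B$. Since $\Lambda_p\le2L$, a regular calendar of phase $\varphi$ has age
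$$\alpha_t=(t-\varphi)\bmod\Lambda_p\qquad\text{for }B+2L\le t\le B+4L. \tag{5}$$

*Step 2: the side markets.* For each vector $(\theta_r)_{r\in M}$ of even residues, exactly one even $t\in[B+2L,B+4L)$ satisfies $t\equiv\theta_r\pmod{\Lambda_r}$ for all $r$. A market *placed at* $\theta$ occupies the period $t+1$. We place two kinds.

- For each $p$ and each $j\in\{0,\dots,k_p-1\}$, a *reward market* with $a=2$ and $b=1/(4\Omega)$. It is placed at $\theta_p=4j$ and $\theta_r=4k_r$ for $r\ne p$.
- For each $p$ and each $\sigma\in\prod_r\{0,\dots,k_r\}$, an *interaction market* with $a=5$ and $b=1/w(p,\sigma)$. It is placed at $\theta_p=4\sigma_p+2$ and $\theta_r=4\sigma_r$ for $r\ne p$.

These residue vectors are all distinct. Note that $\sigma_r=k_r$ is a spare value, which is not a strategy of $G$.

Put $N=\prod_rk_r$ and $W=N(\max_{p,x}|G^p(x)|+T^2+1)+1$. The weights $w(p,\sigma)$ will lie in $(0,2W)$. The sum of $a^2/(4b)$ over interaction markets is then at most $X_0=13Wm\prod_r(k_r+1)$. Set
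$$\Omega=X_0+2T^2+2,\qquad \bar X=X_0+4\Omega\sum_pk_p.$$
This fixes all data except the weights.

*Step 3: dominance.* By Lemma 3 we may assume that all calendars are regular. By (5), in the reward market $(p,j)$ the only positive margin belongs to firm $p$ when it has phase $4j$. That margin is 1, and the profit is $\Omega$. So a firm collects $\Omega$ if its phase is a multiple of 4, and no reward otherwise. By (4) and the choice of $\Omega$, the other phases are strictly dominated.

Two calendars of firm $p$ with the same phase give the same $X^p$, by (5). The part of $Z^p$ that depends on the firm's own calendar is $-\sum_{t\in V}T^{-t}\alpha_t(Y)$. Ages are digits in base $T$, and distinct regular calendars have different ages at some node. So these sums differ by at least $T^{1-T}>\varepsilon$. Let $Y_{p,j}$ be the regular calendar of phase $4j$ with the smallest such sum. It strictly dominates the others of that phase, and it is found by a shortest path computation.

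The remaining profiles are indexed by the profiles $x$ of $G$. The functions $Z^p(x)$ and $R^p(x)$ are now known, and they do not depend on the weights.

*Step 4: changing one payoff.* Let $E^q_{p,\sigma}(x)$ be the profit of firm $q$ in the interaction market $(p,\sigma)$ when its weight is 1. By (5), the margins there are as follows.

- Firm $p$ has margin 2 if $x_p=\sigma_p$, and a nonpositive margin otherwise.
- A firm $r\ne p$ has margin 4 if $x_r=\sigma_r$, and a nonpositive margin otherwise.

By Lemma 1(2), firm $p$ is priced out whenever a rival has a positive margin. Therefore $E^q_{p,\sigma}(x)$ does not depend on $\sigma_p$ when $q\ne p$, while
$$E^p_{p,\sigma}(x)=[x_p=\sigma_p]\prod_{r\ne p}[x_r\ne\sigma_r].$$

For a profile $z$ of $G$ and $S\subseteq M$, let $z^S$ agree with $z$ on $S$ and take the spare value $k_r$ for $r\notin S$. We claim that
$$\sum_{S\subseteq M}(-1)^{|S|+1}E^q_{p,z^S}(x)=[q=p]\,[x=z]. \tag{6}$$
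For $q\ne p$, the terms for $S$ and $S\cup\{p\}$ cancel. For $q=p$, only sets containing $p$ contribute, and their sum is $[x_p=z_p]\prod_{r\ne p}\big(1-[x_r\ne z_r]\big)$. This proves (6).

*Step 5: the weights.* Put $u^p(z)=G^p(z)-Z^p(z)-R^p(z)$ and
$$w(p,\sigma)=W+\sum_{(z,S):\,z^S=\sigma}(-1)^{|S|+1}u^p(z).$$
The vector $\sigma$ determines $S$, so the sum has at most $N$ terms. Hence $0<w(p,\sigma)<2W$, as promised.

The common term $W$ adds only a constant to each utility. Indeed, $E^q_{p,\sigma}(x)$ depends on $x$ and $\sigma$ only through the set $\{r:x_r=\sigma_r\}$, and the number of vectors $\sigma$ that produce a given set does not depend on $x$. By (6), the remaining terms add $u^q(x)$ to the utility of firm $q$. Equation (4) now gives $\Pi^q=G^q+\text{const}$.

Finally, let $k=\max_pk_p$. For fixed $m$, Bertrand's postulate gives $\lambda_p=O(k)$. Then $T=O(k^{2m})$, and all numbers have polynomial encoding length. □

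Computing a Nash equilibrium of a game with rational payoffs is PPAD-complete for two players [5], and computing an exact one is FIXP-complete for three [9]. In the instance above, the probability that firm $p$ plays $Y_{p,j}$ equals the probability that it sets up just before the reward market $(p,j)$. We obtain the following.

**Corollary 1** *Computing the set-up probabilities $\Pr(t\in Y^p)$ of some mixed Nash equilibrium of ULSG-sim is PPAD-hard for two firms and FIXP-hard for three, even if the firms differ only in a constant set-up cost.*

## 6 Two Identical Firms

Theorem 1 gives no hardness for pure equilibria, since those of $G$ can be found by inspection. We now keep exponentially many calendars undominated, and we remove the last difference between the firms.

**Theorem 2** *SIM-PNE is strongly NP-complete for two identical firms with zero variable cost, unit holding cost and a constant set-up cost.*

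**Proof.** We reduce from SAT. Let the formula have variables $x_1,\dots,x_n$ and clauses $1,\dots,k$, with no variable occurring twice in a clause. Add a variable $x_0$ as a positive literal of every clause.

For a clause $y$, let $f_i(y)$ be $-1$ if it contains $x_i$, $+1$ if it contains $\neg x_i$, and 0 otherwise. Let $\nu_y$ be its number of negative literals. Its number of true literals is then
$$\tau_y(x)=\nu_y-\sum_{i=0}^nf_i(y)x_i .$$
Set $f_i(0)=0$ for all $i$. One firm will choose $x$. The other will either test a clause $y\ge1$ or abstain by choosing $y=0$.

*Step 1: the calendars.* Put $\ell_y=n+3+2y$ for $0\le y\le k$, and let $h=\ell_k$, $\lambda=2h+1$ and $J=4h$. Identify the point $(j,o)$, where $0\le o\le h$, with the period $4(j\lambda+o)$. We use (3) with
$$s=4,\quad\Lambda_1=\Lambda_2=4\lambda,\quad T=4(J\lambda+h),\quad\delta_t=0,\quad\varepsilon=1/4 .$$
A regular calendar is then a path $(j,o_j)$ through nodes from $(0,0)$ to the endpoint $(J,h)$, with $o_{j+1}-o_j\in\{0,1\}$.

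Write $j_i=h+2i+1$. The nodes are the points, other than the endpoint, of the following paths.

- The *assignment path* of $x\in\{0,1\}^{n+1}$ has $o_j=0$ for $j\le h$. For $i=0,\dots,n$, it has $o_{j_i}=i+x_i$ and $o_{j_i+1}=i+1$. Afterwards, $o_j=\max(n+1,j-3h)$.
- The *test path* of $y\in\{0,\dots,k\}$ has $o_j=\max(\min(j,\ell_y),\,j-3h)$.

These are the only regular calendars. A path can leave the first diagonal $o=j$ only at level 0 or at a level $\ell_y$, and it cannot return to that diagonal. The levels $\ell_y$ are two apart. The assignment paths stay at least two below $\ell_0$ until they join the last diagonal $o=j-3h$. So a path cannot change between these branches before the last diagonal, and it must then follow that diagonal to reach $(J,h)$.

By Lemma 3, it suffices to study these paths. Each node $v$ is followed by three side markets $v+1,v+2,v+3$. In Steps 2 and 3, one firm, the *assigner*, plays $x$, and the other, the *tester*, plays $y$.

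*Step 2: interactions.* For each $i\in\{0,\dots,n\}$ and $c\in\{0,\dots,k\}$, open a market two periods after the node $(j_i,\ell_c)$, with $a=2T$ and $b=64/(9\omega_{ic})$. Here
$$\omega_{ic}=2+\frac{f_i(c+1)-f_i(c)}{\lambda}\quad(c<k),\qquad\omega_{ik}=\lambda-2k-\frac{f_i(k)}{\lambda}.$$
These numbers are positive, and for each $i$ they sum to $\lambda$. The ages of the assigner and the tester in this market are
$$\alpha=4(\ell_c-i-x_i)+2,\qquad\alpha'=4\big(\ell_c-\ell_y+\lambda[y>c]\big)+2 .$$
By Lemma 1(3), the only term of either profit that involves both ages is $-4\alpha\alpha'/(9b)$. Up to terms in $x_i$ alone or in $y$ alone, it equals $\omega_{ic}\,x_i\,(\lambda[y>c]-2y)$. Summing over $c$ gives
$$x_i\Big(\lambda\sum_{c<y}\omega_{ic}-2y\lambda\Big)=x_if_i(y).$$

Open one more market three periods after $(j_0,\ell_0)$, with $a=4\ell_0+3$ and $b=4/3$. The assigner's margin is $4x_0$. The tester's margin is $4\ell_0\ge8$ if $y=0$, and is negative otherwise. By Lemma 1(2), the assigner earns $3x_0[y\ge1]$, and the tester's profit depends only on $y$.

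Thus there are computable numbers $\beta_i$ and $\gamma_y$, of polynomially bounded magnitude, such that the markets of this step pay
$$\text{assigner:}\quad\sum_if_i(y)x_i+3x_0[y\ge1]+\sum_i\beta_ix_i+(\text{a function of }y),$$
$$\text{tester:}\quad\sum_if_i(y)x_i+\gamma_y+(\text{a function of }x).$$

*Step 3: corrections.* A *prize* of value $\omega$ at a node $v$ is a market in period $v+1$ with $a=2$ and $b=1/(4\omega)$. It pays $\omega$ to a firm that sets up at $v$ alone, $4\omega/9$ to each firm if both do, and nothing to any other regular calendar.

Write $R^{\rm a}$ and $R^{\rm t}$ for the terms $R^p$ of the assigner and the tester. In each period, the assigner's age depends on at most one bit of $x$. Hence $R^{\rm a}(x,0)=\text{const}+\sum_i\eta_ix_i$, where $|\eta_i|\le1/4$.

Let $W$ be the least integer exceeding all $|\beta_i|+2$ and all $|\gamma_y|+n+1$. Place prizes of value

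- $W$ at $(j_i,i)$, for each $i$;
- $W-\beta_i-\eta_i-[i=0]$ at $(j_i,i+1)$, for each $i$;
- $W-\gamma_y+[y\ge1](\frac12-\nu_y)$ at $(h,\ell_y)$, for each $y$, where the last term is 0 for $y=0$.

All these values lie in $(0,2W)$, whatever the $\eta_i$ are. So we can fix a polynomially bounded integer $X_0$, independent of $\Gamma$ and $A$, that bounds the sum of $a^2/(4b)$ over the side markets opened so far.

Finally, place prizes of value $\Omega=2(X_0+1)$ at $(1,0)$ and $(1,1)$, and take $\bar X=X_0+8\Omega$. This determines $\Gamma$ and $A$, then the $\eta_i$, and then the prizes. All numerators and denominators in the instance are polynomially bounded.

*Step 4: equilibria.* All assignment paths use $(1,0)$, and all test paths use $(1,1)$. Taking the role that the rival has not taken gains $5\Omega/9$ from these two prizes. This exceeds $X_0+1/4$, the largest possible change in the rest of (4). So a pNE has one assigner and one tester, and in such a profile neither firm gains by changing role.

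Up to terms that the firm cannot influence, the utilities are
$$\Pi^{\rm a}=\sum_if_i(y)x_i+x_0\big(3[y\ge1]-1\big)+\Big(R^{\rm a}(x,y)-\sum_i\eta_ix_i\Big),$$
$$\Pi^{\rm t}=[y\ge1]\big(\tfrac12-\tau_y(x)\big)+R^{\rm t}(x,y).$$

Suppose that $y\ge1$. Since $f_0(y)=-1$, changing $x_0$ from 0 to 1 gains the assigner at least $1-\frac12>0$. But $x_0=1$ gives $\tau_y(x)\ge1$, and then the tester gains at least $1/4$ by abstaining. So there is no pNE with $y\ge1$.

Suppose that $y=0$. The last bracket of $\Pi^{\rm a}$ is constant, so the assigner's best responses are exactly the vectors with $x_0=0$. Abstaining is a best response to such a vector exactly when $\tau_{c}(x)\ge1$ for every clause $c$. Therefore a pNE exists if and only if the original formula is satisfiable. □

## 7 Two Period Case

With one period, the ordering argument of [1] and [4, Algorithm 6.0.1] applies.

**Proposition 1** *If $T=1$, ULSG-sim has a pNE that can be computed in polynomial time.*

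**Proof.** A firm that sets up has positive utility exactly when the price exceeds $L_p=C^p+\sqrt{F^pb_0}$. Scan the firms by increasing $L_p$, and admit $p$ if the price after its entry exceeds $L_p$. The final price exceeds the threshold of the last admitted firm, and hence of all admitted firms. Entry never raises the price, so rejected firms still cannot gain by entering. □

A second period makes the problem hard. We embed Example 1 in a market where it can come to rest only at one exact price.

**Theorem 3** *SIM-PNE is NP-complete for $T=2$, with constant set-up and variable costs and unit holding cost.*

**Proof.** Given positive integers $v_1,\dots,v_{2n}$, it is NP-complete to decide whether some $n$ of them sum to half the total [10, problem SP12]. We may assume $n\ge200$. Construct the following instance.

- Put $C^i=2+v_i$, $D=\sum_iC^i$, $L=15(n+3)D$ and $P^*=(n+2)L/(n+3)$.
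- Each *item firm* $i$ has variable cost $C^i$ and set-up cost $(L-C^i)^2$.
- The *incumbent* has variable cost 0 and set-up cost $4L^2/5$.
- The *challenger* has variable cost 0 and set-up cost $F^*=(P^*)^2+L^2/9$. Note that $F^*>1.09L^2$.
- The markets have $a_0=(n+2)L-D/2$, $b_0=1$, $a_1=2$ and $b_1=1/L^2$.

Item firms never sell in period 1, and no firm earns more than $L^2$ there. So a set-up in period 1 is strictly dominated for every firm except the incumbent.

If $S$ is the set of firms that set up in period 0, the price in that period is
$$P(S)=\frac{(n+2)L+\sum_{p\in S}C^p-D/2}{|S|+1}.$$
This formula is valid because its value exceeds $L/2$, and hence all costs. Since $L\ge3000D$ and $n\geq200$, we have:

- $P(S)>L$ if $|S|\le n$, and $P(S)<L$ if $|S|\ge n+2$;
- $P(S)>P^*$ if $|S|\le n+1$;
- $0.99L\le P(S)\le1.01L$ if $n\le|S|\le n+2$.

An item firm in $S$ has nonnegative utility exactly when $P(S)\ge L$. If the incumbent has set up in period 0, a second set-up adds $8L^2/9$ to its profit when the challenger is in $S$, and $3L^2/4$ otherwise. It is therefore worth its cost exactly when the challenger is in $S$.

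(*Proof of only if.*) Consider a pNE. If $|S|\ge n+2$, some item firm makes a loss. If $|S|\le n-1$, some item firm gains by entering. So $|S|\in\{n,n+1\}$. The incumbent is in $S$, since otherwise adding period 0 would earn it at least $0.98L^2$.

If the challenger were in $S$, the incumbent would set up twice. The challenger would then be priced out of period 1 and would earn at most $(1.01L)^2<F^*$. So the challenger is out, and the incumbent sets up once.

Let $S'$ be $S$ together with the challenger. Entry would give the challenger $P(S')^2+L^2/9-F^*$, so $P(S')\le P^*$. This forces $|S|=n+1$. Then $P(S')=(n+2)P(S)/(n+3)$, so $P(S)\le L$. The item firms in $S$ require $P(S)\ge L$. Thus $P(S)=L$, which says that the $n$ item firms in $S$ have total variable cost $D/2$. Their numbers $v_i$ sum to half the total.

(*Proof of if.*) Let the incumbent and the $n$ item firms of a solution play $\{0\}$, and let all other firms play $\emptyset$. The price in period 0 is $L$. The active item firms have utility 0, and any other item firm would make a loss by entering. The challenger would have utility 0 by entering. The incumbent obtains $0.45L^2$, against $0.4L^2$ from $\{0,1\}$, $0.2L^2$ from $\{1\}$ and 0 from $\emptyset$. This profile is a pNE. □

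## 8 Extensions

### 8.1 No inventory costs

The basic model of [4] has no holding costs, but it allows variable costs to change over time. Given one of our instances, remove the holding cost, use the variable cost $C^p+T-t$ in period $t$, and replace $a_t$ by $a_t+T-t$. Every marginal cost and the intercept in period $t$ then increase by $T-t$, so all utilities are unchanged. This is the substitution of [4, Section 8.1].

Theorems 1–3 and Corollary 1 therefore hold in the basic model as well. In Theorems 1 and 2, all firms then have the same positive variable cost, which falls by one each period.

### 8.2 Equilibria of the original game

Proposition 4 in the report version of [4] states that every pNE of ULSG-sim gives a pNE of ULSG. This fails when a set-up can lower the cost of a firm that is already selling, because of the commitment effect of [2].

**Example 2** Use the basic model with $m=T=2$, $(a_0,a_1)=(15,9)$ and $b_0=b_1=1$. Firm 1 has variable costs $(3,0)$ and set-up cost 7. Firm 2 has zero variable costs and set-up cost 1.

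Against $Y^2=\{0\}$, the calendars $\emptyset,\{0\},\{1\},\{0,1\}$ give firm 1 the utilities $0,3,2,4$. Against $Y^1=\{0,1\}$, they give firm 2 the utilities $0,44,8,43$. So $(\{0,1\},\{0\})$ is a strict pNE of ULSG-sim, in which firm 2 sells $(6,3)$.

In ULSG, those quantities stay fixed when firm 1 deviates. Dropping its second set-up then yields $9+9/4-7>4$.

The proposition is applied in [4] when all variable costs are zero, and it is valid there. A deviation then only enters or leaves markets. Leaving has the same effect in both games. Entering against $n$ active firms earns $a_t^2/(4b_t(n+1)^2)$ in ULSG, which is at most the $a_t^2/(b_t(n+2)^2)$ earned in ULSG-sim.

## 9 Conclusions and open problems

When set-ups and quantities are chosen together, competitive lot-sizing is a potential game. When set-ups are committed first, a common holding cost and time-varying linear demand suffice to reproduce every finite game with rational payoffs, up to constants and dominated strategies. Table 1 collects what is known about pure equilibria.

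| Restriction on ULSG-sim | Existence of a pNE |
|---|---|
| No variable or holding costs | Guaranteed; polynomial time [4] |
| One period | Guaranteed; polynomial time |
| Two periods, constant costs | NP-complete |
| Two identical firms, constant costs | Strongly NP-complete |

*Table 1: Pure equilibria with committed set-ups.*

Our constructions vary both the intercept and the slope of demand, over very wide ranges. We do not know whether Theorem 1 holds with a constant slope, or whether a pNE must exist when both demand and costs are stationary and the firms are identical. The reduction of Theorem 3 uses large numbers, and it remains open whether the problem is strongly NP-hard for some fixed horizon.
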